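\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\De}{\mathbf{\Delta}}
\newcommand{\Wu}{\mathbf{W}_{u}}
\newcommand{\We}{\mathbf{W}_{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\title{Stability of Target-Embedding Autoencoders\\ by Comparing Two Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auxiliary reconstruction task can stabilize a supervised learner without any norm penalty. For linear target-embedding autoencoders (\textsc{Tea}s), Jarrett and van der Schaar established this with an $O(1/N)$ uniform stability bound, proved through Bregman divergences. This paper gives a simpler proof with the same constant. We restrict the losses to the segment between the two optimal decoders and compare the slopes at its ends. The bound follows from Cauchy--Schwarz and one chain of five inequalities, with no auxiliary lemma. The argument also covers nondifferentiable prediction losses and minimizers on the boundary of a convex constraint set. Two examples show that the constant is asymptotically sharp, and that convexity of the prediction loss, which the original proof also uses, cannot be dropped.
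\end{abstract}

\section{Introduction}

A learning algorithm generalizes if no single training example has much influence on its loss \citep{be}. This stability is usually obtained from a strongly convex penalty, but it can also come from other tasks that share parameters with the primary one \citep{liu}, such as reconstruction of the features \citep{le}. For high-dimensional outputs, \citet{jv} study reconstruction of the \emph{targets}. Their main theorem says that the shared decoder of a linear \textsc{Tea} is uniformly stable at rate $O(1/N)$.

In this paper, we reduce that theorem to a comparison of two slopes. Walk from the optimal decoder for one batch to the optimal decoder for a neighboring batch, and watch the loss of the examples that the batches share. Its slope cannot be very negative at the start, or very positive at the end, because adding a single example makes that endpoint optimal. So the slope rises only a little. On the other hand, reconstruction forces it to rise by at least a multiple of the squared length of the walk. The walk must therefore be short.

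We make three contributions. First, and mainly, we turn this description into a complete proof (Appendix~\ref{sec:proof}), which needs no Bregman divergences, matrix gradients, or stationarity equations. Second, the same proof removes the need for a smooth prediction loss or interior minimizers. Finally, we show by example that the constant cannot be reduced and that convexity cannot be omitted. Comparing optimality conditions at two minimizers is a classical technique, and Section~\ref{sec:related} says what we borrow.

\section{Target-Embedding Autoencoders}

Let $\mathcal{X},\mathcal{Y},\mathcal{Z}$ be finite-dimensional Euclidean spaces of features, targets, and latents. Instances come from a set $\Omega\subset\mathcal{X}\times\mathcal{Y}$. A linear \textsc{Tea} consists of three linear maps: a predictor $\Wu:\mathcal{X}\to\mathcal{Z}$, an encoder $\We:\mathcal{Y}\to\mathcal{Z}$, and a decoder (or shared forward model) $\Th:\mathcal{Z}\to\mathcal{Y}$. On a batch $\mathcal{D}=\{(\bx_n,\by_n)\}_{n=1}^{N}$, its objective is
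\begin{equation}
L(\Th)=\frac1N\sum_{n=1}^{N}\big[\ell_p(\Th\Wu\bx_n,\by_n)+\ell_r(\Th\We\by_n,\by_n)\big],
\end{equation}
where $\ell_p,\ell_r:\mathcal{Y}\times\mathcal{Y}\to\mathbb{R}$ are the prediction and reconstruction losses.

\textbf{Learning the Decoder}. As in the theorem of \citet{jv}, $\Wu$ and $\We$ are held fixed and $\Th$ is learned. Let $L'$ be the objective after $(\bx_i,\by_i)$ is exchanged for some $(\bx_i',\by_i')\in\Omega$. Let $\Th_*$ and $\Th_*'$ be any minimizers of $L$ and $L'$ over a convex set $\mathcal{C}$ of decoders, and put
\[
\De=\Th_*'-\Th_* .
\]
Taking $\mathcal{C}$ to be the set of all matrices gives the unconstrained problem.

\section{Stability-Based Learning Guarantee}\label{sec:theorem}

We begin with the hypotheses of \citet{jv}. The conditions on the losses are relative to a hypothesis class $\mathcal{H}$, which may be any set of decoders containing $\Th_*$ and $\Th_*'$. In Definitions 2 and 3, $\bz$ stands for $\Wu\bx$ when $\ell=\ell_p$, and for $\We\by$ when $\ell=\ell_r$.

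\begin{definition}[Uniform Stability]
An algorithm is $\gamma$-uniformly stable if exchanging one instance of any batch changes its prediction loss at every $(\bx,\by)\in\Omega$ by at most $\gamma$.
\end{definition}

\begin{definition}[$c$-Strong Convexity]\label{def:sc}
For $c>0$, a loss $\ell$ is $c$-strongly convex if it is differentiable in its first argument and, for all $\Th,\Th'\in\mathcal{H}$ and $(\bx,\by)\in\Omega$,
\[
\big\langle(\Th'-\Th)\bz,\ \nabla\ell(\Th'\bz,\by)-\nabla\ell(\Th\bz,\by)\big\rangle\ \ge\ c\,\|(\Th'-\Th)\bz\|_2^2 .
\]
\end{definition}

\begin{definition}[$\sigma$-Admissibility]
A loss $\ell$ is $\sigma$-admissible if it is convex in its first argument and, for all $\Th,\Th'\in\mathcal{H}$ and $(\bx,\by)\in\Omega$,
\[
|\ell(\Th'\bz,\by)-\ell(\Th\bz,\by)|\ \le\ \sigma\,\|(\Th'-\Th)\bz\|_2 .
\]
\end{definition}

\textbf{Remark 1~} We include convexity in admissibility, following \citet{be}. \citet{jv} display only the Lipschitz inequality in their definition, but the justification of their Equation 5 treats every summand of $L$ as differentiable and strictly convex. We keep only convexity. Without it the conclusion is false (Section~\ref{sec:examples}).

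\begin{assumption}[Representative Vectors]\label{as:1}
There are targets $B=\{\bb_1,\dots,\bb_M\}\subset\{\by_1,\dots,\by_N\}$ and constants $r_\alpha,r_\beta>0$ such that every $(\bx,\by)\in\Omega$ has expansions
\[
\Wu\bx=\sum_{m=1}^{M}\alpha_m\We\bb_m,\qquad \We\by=\sum_{m=1}^{M}\beta_m\We\bb_m,
\qquad\text{with }\|\alpha\|_2\le r_\alpha,\ \ \|\beta\|_2\le r_\beta .
\]
\end{assumption}

The expansions are exact because the original theorem is stated for representation error $\varepsilon=0$. Remark 3 in Appendix~\ref{sec:proof} treats $\varepsilon>0$.

The second assumption compares reconstruction on $B$ with reconstruction on the shared instances. Define
\[
L_r^B(\Th)=\frac1M\sum_{m=1}^{M}\ell_r(\Th\We\bb_m,\bb_m),\qquad
L_r'(\Th)=\frac1N\sum_{n\ne i}\ell_r(\Th\We\by_n,\by_n),
\]
and, for a function $F$ of the decoder, abbreviate
\[
\delta_\kappa F=F(\Th_*)-F(\Th_*+\kappa\De)+F(\Th_*')-F(\Th_*'-\kappa\De).
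\]

\begin{assumption}[Representative Errors]\label{as:2}
For some $a>0$, we have $\delta_\kappa L_r^B\le a\,\delta_\kappa L_r'$ for all sufficiently small $\kappa>0$.
\end{assumption}

\begin{theorem}[Uniform Stability; \citealp{jv}]\label{thm}
Suppose that $\ell_p$ is $\sigma_p$-admissible, that $\ell_r$ is $\sigma_r$-admissible and $c$-strongly convex, and that Assumptions \ref{as:1} and \ref{as:2} hold. Then every $(\bx,\by)\in\Omega$ satisfies
\[
|\ell_p(\Th_*'\Wu\bx,\by)-\ell_p(\Th_*\Wu\bx,\by)|\ \le\ \gamma:=
\frac{2(\sigma_p^2r_\alpha^2+\sigma_p\sigma_r r_\alpha r_\beta)\,aM}{cN}.
\]
\end{theorem}

\textit{Proof}. See Appendix~\ref{sec:proof}.

\begin{corollary}[Generalization Bound]
Fix $\Wu$ and $\We$ before sampling. Suppose that the hypotheses of Theorem~\ref{thm} hold with the same constants for every batch and every exchange, and that prediction losses of decoders in $\mathcal{H}$ lie in $[0,U]$. Then, with probability at least $1-\delta$ over an i.i.d.\ batch, the prediction risk of $\Th_*$ exceeds its empirical prediction risk by at most
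\[
\gamma+(2N\gamma+U)\sqrt{\frac{\log(1/\delta)}{2N}} .
\]
\end{corollary}

\textit{Proof}. This bound holds for every $\gamma$-uniformly stable algorithm with losses in $[0,U]$. See \citet[Theorem 14.2]{mohri}, the replace-one form of a theorem of \citet{be}. Theorem~\ref{thm} supplies the stability. \hfill$\square$

\section{Related Work}\label{sec:related}

Two lines of work bear on our proof: (1) stability from auxiliary tasks, which supplies the theorem, and (2) perturbation of convex minimizers, which supplies the method. Table~\ref{tab} summarizes the comparison.

\textbf{Stability from auxiliary tasks}. \citet{liu} interpret the other tasks in multi-task learning as a regularizer, using representative vectors to transfer control between tasks. \citet{le} treat feature reconstruction, and Assumption~\ref{as:2} originates with them. \citet{jv} move these ideas to the latent space of a \textsc{Tea}. Theirs is the only earlier proof of Theorem~\ref{thm} that we know. We keep their way of measuring $\De$ on the representative vectors, their Cauchy--Schwarz step, and the roles they give to the hypotheses.

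The difference lies in the central estimate. They pass from gradients of $\ell_r$ to matrix gradients and then to Bregman divergences. They convert these to difference quotients to apply Assumption~\ref{as:2}, convert back to divergences, and finally use stationarity to reach objective values. This takes fourteen equalities and inequalities (their Equations 4--6). In contrast, we observe that each hypothesis is already a statement about the two endpoint slopes. The conversions disappear, along with the smoothness and stationarity needed to justify them.

\textbf{Perturbation of convex minimizers}. The closest general argument is Lemma 20 of \citet{be}, which moves two regularized minimizers toward each other and uses convexity of the shared losses. It too allows nondifferentiable losses. Our steps (iii)--(v) are an infinitesimal, replace-one version of that idea. Working with slopes spares us from carrying a step size through the estimates, and lets us use Definition~\ref{def:sc} exactly as stated. Pairing optimality conditions with strong monotonicity of the gradient is also standard; see the sensitivity lemma of \citet{cms}. Another familiar route uses quadratic growth around a minimizer \citep{ssss}. These last two results assume a strongly convex objective. They do not directly give Theorem~\ref{thm}, since Assumption~\ref{as:2} compares losses only near the two minimizers.

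\begin{table}[ht]\small
\centering
\caption{Arguments for the stability of a minimizer}\label{tab}
\smallskip
\begin{tabular}{l|l|l}\toprule
Work & Source of curvature & Quantity compared\\\midrule
\citet{be}, Lemma 20 & Explicit penalty & Values at four points\\
\citet{ssss} & Strongly convex objective & Objective gaps\\
\citet{cms} & Strongly convex objective & Gradients\\
\citet{jv} & Target reconstruction & Bregman divergences\\
\textbf{(This paper)} & Target reconstruction & Two one-sided slopes\\\bottomrule
\end{tabular}
\end{table}

\section{Examples and Discussion}\label{sec:examples}

Can the constant in Theorem~\ref{thm} be reduced, or convexity omitted? One small model answers both questions. The proof of the theorem does not depend on this section.

\textbf{Setup}. Take $\mathcal{X}=\mathcal{Z}=\mathbb{R}$ and $\mathcal{Y}=\mathbb{R}^2$, with instances $\bx=1$, $\by=(s,1)^\top$ for $s=\pm1$. Let $\Wu=1$ and $\We=(0,1)$. Every latent equals $1$, so Assumption~\ref{as:1} holds with $M=r_\alpha=r_\beta=1$. Let $\mathcal{C}=\mathcal{H}=\{(\theta,1)^\top:|\theta|\le\rho\}$ and $\ell_r(\hat\by,\by)=\frac12\|\hat\by-\by\|_2^2$, so that $c=1$ and $\sigma_r=1+\rho$. Each reconstruction term is $\theta^2/2$ plus an affine function, and $\delta_\kappa$ vanishes on affine functions. Hence Assumption~\ref{as:2} holds with $a=N/(N-1)$.

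Let $N\ge3$ be odd, let the shared signs sum to zero, and exchange $s_i=-1$ for $s_i'=1$. The mean sign $\bar s$ then moves from $-1/N$ to $1/N$.

\textbf{Sharpness}. Take $\ell_p(\hat\by,\by)=|\hat y_1-y_1|$ and $\rho=2/N$, so that $\sigma_p=1$. On $\mathcal{C}$ the prediction loss is $1-s\theta$, and the objective is $\theta^2/2-2\bar s\theta+3/2$. The minimizers are $\theta_*=-2/N$ and $\theta_*'=2/N$, so the prediction loss changes by
\[
\frac4N=\frac{N-1}{N+1}\,\gamma .
\]
Thus no smaller absolute constant can replace the factor $2$ in Theorem~\ref{thm}.

\textbf{Role of Convexity}. Take the smooth nonconvex loss $\ell_p(\hat\by,\by)=2-y_1\hat y_1+\hat y_1^4-\hat y_1^2$ and $\rho=1$. The Lipschitz inequalities hold with $\sigma_p=3$ and $\sigma_r=2$, which gives $\gamma=30/(N-1)$. The objective is $\theta^4-\theta^2/2-2\bar s\theta+5/2$. When $\bar s=1/N$, any negative $\theta$ is worse than $-\theta$. The derivative $4\theta^3-\theta-2/N$ is negative on $[0,\frac12]$, increasing thereafter, and positive at $1$. So the minimizer $\theta_*'$ is unique and lies in $(\frac12,1)$, and $\theta_*=-\theta_*'$ by symmetry. The prediction loss changes by $2\theta_*'>1$, which exceeds $\gamma$ for every odd $N\ge31$.

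\textbf{Discussion}. The proof shows what reconstruction contributes: a guaranteed rise in slope between two competing decoders. The prediction losses of the shared instances need only avoid cancelling that rise. Convexity ensures this, and the second example shows what happens otherwise. Like the original theorem, the result concerns the decoder with $\Wu$ and $\We$ fixed. It makes no claim about retraining all three maps.

\appendix

\section{Proof of Theorem 1}\label{sec:proof}

\textit{Proof}. Write $L=G+f/N$ and $L'=G+g/N$, where $f$ and $g$ are the total losses of the $i$-th instance and of its replacement, and $G$ collects the shared terms. Put
\[
S=\Big(\sum_{m=1}^{M}\|\De\We\bb_m\|_2^2\Big)^{1/2},\qquad K=\sigma_pr_\alpha+\sigma_rr_\beta .
\]
By Assumption~\ref{as:1} and Cauchy--Schwarz, every instance satisfies
\begin{equation}\label{eq:cs}
\|\De\Wu\bx\|_2\le r_\alpha S,\qquad \|\De\We\by\|_2\le r_\beta S .
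\end{equation}
By admissibility, passing from $\Th_*$ to $\Th_*'$ therefore changes any prediction loss by at most $\sigma_pr_\alpha S$, and each of $f,g$ by at most $KS$.

For a convex function $F$ of the decoder, let $\dot F(0)$ and $\dot F(1)$ be the right derivative at $0$ and the left derivative at $1$ of $t\mapsto F(\Th_*+t\De)$. These are finite, and the slope of the chord lies between them:
\begin{equation}\label{eq:chord}
\dot F(0)\ \le\ F(\Th_*')-F(\Th_*)\ \le\ \dot F(1).
\end{equation}
The rise in slope $[F]=\dot F(1)-\dot F(0)$ is thus nonnegative, and it is additive in $F$. We have
\begin{equation}\label{eq:chain}
\boxed{\ \frac{cS^2}{aM}
\ \overset{\text{(i)}}{\le}\ \frac{[L_r^B]}{a}
\ \overset{\text{(ii)}}{\le}\ [L_r']
\ \overset{\text{(iii)}}{\le}\ [G]
\ \overset{\text{(iv)}}{\le}\ \frac{\dot f(0)-\dot g(1)}{N}
\ \overset{\text{(v)}}{\le}\ \frac{2KS}{N}\ }
\end{equation}
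for the following reasons.
\begin{enumerate}
\item[(i)] This is Definition~\ref{def:sc} for $\ell_r$ at $\Th_*,\Th_*'$, averaged over $\by=\bb_1,\dots,\bb_M$.
\item[(ii)] This is Assumption~\ref{as:2}, since $\delta_\kappa F/\kappa\to[F]$ as $\kappa\downarrow0$.
\item[(iii)] The difference $G-L_r'$ consists of the shared prediction terms, so it is convex.
\item[(iv)] On the segment, which lies in $\mathcal{C}$, the function $L$ is smallest at $t=0$ and $L'$ is smallest at $t=1$. Hence $\dot G(0)+\dot f(0)/N\ge0\ge\dot G(1)+\dot g(1)/N$.
\item[(v)] By (\ref{eq:chord}), $\dot f(0)\le KS$ and $\dot g(1)\ge-KS$.
\end{enumerate}
The two ends of (\ref{eq:chain}) give $S\le 2aMK/(cN)$, which also holds if $S=0$. So any prediction loss changes by at most $\sigma_pr_\alpha\cdot2aMK/(cN)=\gamma$. \hfill$\square$

\textbf{Remark 2~} Step (iv) uses only the signs of two slopes, so the gradients of $L$ and $L'$ need not vanish, or even exist. This is useful because a loss cannot be both Lipschitz and strongly convex on all of $\mathcal{Y}$. The natural way to meet both conditions is to optimize over a bounded set of decoders, and a minimizer may then lie on its boundary.

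\textbf{Remark 3~} Suppose the expansions in Assumption~\ref{as:1} hold only up to errors of norm at most $\varepsilon$. Put $e=\varepsilon\|\De\|_{\mathrm{op}}$ and $q=2aM/(cN)$. Each bound in (\ref{eq:cs}) increases by $e$, and steps (i)--(iv) are unchanged. The chain now gives $S^2\le qKS+q(\sigma_p+\sigma_r)e$, so $S\le qK+\sqrt{q(\sigma_p+\sigma_r)e}$. Any prediction loss therefore changes by at most
\[
\gamma+\sigma_pr_\alpha\sqrt{q(\sigma_p+\sigma_r)e}+\sigma_pe .
\]
This is still $O(1/N)$ when the decoders are bounded and $\varepsilon=O(1/N)$, the regime described in Remark 6 of \citet{jv}.

\end{document}
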